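# The sharp order of the convergence ball of Newton's method for monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for the generalized equation $0\in F(x)+T(x)$ in a Hilbert space, with $T$ maximal monotone. If the symmetric part of $F'$ at a solution is bounded below by $\mu>0$, the known convergence balls have radius of order $\mu$. We show that the true ball is larger by a power of $\mu$ when $F$ is monotone and smooth. If $F$ is monotone on a fixed ball about the solution and has a bounded Lipschitz second derivative there, then the unmodified method converges R-quadratically from a ball of radius of order $\mu^{3/4}$, uniformly in $T$ and in the dimension. The exponent $3/4$ is optimal, even for the unconstrained minimization of strongly convex quartic polynomials. For an $\alpha$-Hölder second derivative the optimal exponent is $(2+\alpha)/(2+2\alpha)$. We also obtain corresponding improvements, for monotone $F$, of Kantorovich's criterion and of Smale's point estimates.

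*Mathematics Subject Classification.* 65J15, 47H05, 49M15.

*Key words and phrases.* Newton's method, generalized equation, monotone operator, convergence ball, point estimates.

## 1. Introduction

A basic question about Newton's method is how far from a solution it may be started. Kantorovich's theorem [7] and Smale's $\alpha$-theory [13] give answers in terms of data at the initial point. The convergence ball about a solution was determined by Rall [10] and by Traub and Woźniakowski [14] under a Lipschitz condition. It was estimated by Smale [13] for analytic maps, and X. Wang [18] unified these results by Lipschitz conditions with $L$-average.

Let $H$ be a real Hilbert space, $\Omega\subset H$ an open set, $F:\Omega\to H$ a differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. We consider the generalized equation

$$0\in F(x)+T(x)\tag{1.1}$$

and Newton's method

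$$0\in F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1}).\tag{1.2}$$

Building on Uko [16], J. Wang [17] carried the theory of the convergence ball over to (1.2). The hypothesis there is that the symmetric part $\widehat{F'(x^*)}$ of the derivative at a solution $x^*$ is positive and invertible. If $\mu=1/\|\widehat{F'(x^*)}^{-1}\|$ and $F'$ has Lipschitz constant $K$, the resulting radius is $2\mu/(3K)$. Silva [12] treated majorant conditions and proved that the radii are optimal in those classes. Ferreira and Silva [4, 5] treated equations that are strongly regular in the sense of Robinson [11]. For fixed bounds on the derivatives, all these radii have worst-case order $\mu$.

Smoothness alone cannot improve this order: for $F(x)=\mu x+x^2$ and $T=0$, the method is undefined at $-\mu/2$. In convex minimization and monotone variational inequalities, however, $F$ is itself monotone. We determine the order of the convergence ball in this case.

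Suppose that $F$ is monotone on the unit ball about $x^*$, and that $F''$ is bounded and $\alpha$-Hölder there, $0\le\alpha\le1$, with constants independent of $\mu$. We prove that, as $\mu\to0$, the worst-case radius of the convergence ball has exact order

$$\mu^{\frac{2+\alpha}{2+2\alpha}}.\tag{1.3}$$

For $\alpha=0$ this is the classical order, and for $\alpha=1$ it is $\mu^{3/4}$. Further smoothness gains nothing. Indeed, Newton's method can fail at distance $\mu^{3/4}$ from the minimizer of a $\mu$-strongly convex quartic polynomial with bounded coefficients in a fixed number of variables.

There are two companion results for maps that are monotone on a suitable ball. If $F''$ is Lipschitz and the linearized problem has an inverse with Lipschitz constant $1/\sigma$, then Kantorovich's bound on the initial residual improves from order $\sigma^2$ to order $\sigma^{3/2}$. Here the symmetric part of $F'$ may be singular. For analytic maps with positive definite symmetric part, Smale's $\gamma$ can be replaced by its geometric mean with a quantity involving only the derivatives of order at least three.

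The proof has two steps. First, monotonicity makes $F''$ small in an energy norm, so that Newton's method converges on an ellipsoid. This idea has several precedents. It rests on Glaeser's inequality [6], which Nesterov [8, Lemma 3] used for convex functions; see also [2]. Newton's method in the metric of the symmetric part goes back to [9, Chapter 7]. The closest work is that of Antonakopoulos and Wright [1], who derive a curvature estimate in this metric from monotonicity and a Lipschitz second derivative. They use it to solve regularized models inside an accelerated method for equations, and they report a related path-following method from [15]. Lemma 2.3 below is a local estimate of the same kind.

The ellipsoid does not itself give a larger ball, since for $\alpha=1$ its shortest axis can have order $\mu$. The second step is that one Newton iteration maps a much larger ball into the ellipsoid, although it may increase the distance to $x^*$ by an unbounded factor. This step produces (1.3), and our examples show that it loses only a constant. To our knowledge, neither the upper nor the lower bound in (1.3) was known for $\alpha>0$. The modified step of [1] has a local radius of order $\mu^{1/2}$, and it follows that Newton's method cannot match it. We do not optimize absolute constants.

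Section 2 contains the energy norm estimates and Section 3 the convergence theorems. Optimality is proved in Section 4. Section 5 specializes the results to Hölder, Lipschitz and analytic data.

## 2. Notions and preliminaries

We write $\mathbf B(x,r)$ for the open ball, and we assume from now on that $F$ is $C^2$. On an open convex set, $F$ is monotone if and only if $\langle F'(x)u,u\rangle\ge0$ for all $x,u$. It is $\mu$-strongly monotone if and only if $\langle F'(x)u,u\rangle\ge\mu\|u\|^2$ for all $x,u$.

If $A$ is a bounded linear operator and $b_i\in Au_i+T(u_i)$ for $i=1,2$, then the monotonicity of $T$ gives

$$\langle A(u_1-u_2),u_1-u_2\rangle\le\langle b_1-b_2,u_1-u_2\rangle.\tag{2.1}$$

**Definition 2.1.** Let $\sigma>0$. A bounded linear operator $A$ is called

(a) *$\sigma$-coercive* if $\langle Au,u\rangle\ge\sigma\|u\|^2$ for all $u\in H$;

(b) *$\sigma$-regular* if $(A+T)^{-1}$ is single-valued, defined on all of $H$, and Lipschitz with constant $1/\sigma$.

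A $\sigma$-coercive operator is $\sigma$-regular for every $T$. Indeed, $A+T$ is then onto (see [16, Lemma 2.2]), and (2.1) gives the Lipschitz bound. The hypothesis of [17] says that $F'(x^*)$ is $\mu$-coercive. When $T=0$, $\sigma$-regularity means only that $\|A^{-1}\|\le1/\sigma$. In general it is a global form of strong regularity.

**Definition 2.2.** Let $\sigma,\rho>0$. We say that $F$ satisfies the *$(\sigma,\rho)$-condition at $\bar x$* if $F$ is defined and monotone on $\mathbf B(\bar x,\rho)$, the operator $F'(\bar x)$ is $\sigma$-regular, and

$$\rho\,\|F''(x)-F''(\bar x)\|\le\sigma\qquad\text{for each }x\in\mathbf B(\bar x,\rho).\tag{2.2}$$

Inequality (2.2) restricts the oscillation of $F''$ and not its size. If $F''$ has Lipschitz constant $M$, it holds with $\rho=\sqrt{\sigma/M}$.

In the rest of this section we assume this condition and put

$$A=F'(\bar x),\qquad \kappa=1+\frac{\rho\|F''(\bar x)\|}{\sigma},$$

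$$\|u\|_e=\Big(\|u\|^2+\frac{\langle Au,u\rangle}{\sigma}\Big)^{1/2},\qquad \|b\|_*=\sup_{\|u\|_e\le1}\langle b,u\rangle .$$

The energy norm $\|\cdot\|_e$ is an equivalent Hilbert norm. We have $\|u\|\le\|u\|_e$ and $\|b\|_*\le\|b\|$.

**Lemma 2.3.** *Let $x\in\mathbf B(\bar x,\rho)$ and $t=\|x-\bar x\|/\rho$. Then, for all $u,v\in H$,*

$$\langle F'(x)u,u\rangle\ge(1-t)\langle Au,u\rangle-2t\sigma\|u\|^2,\tag{2.3}$$

$$\|F''(x)(u,v)\|_*\le\frac{4\sigma}{\rho}\|u\|_e\|v\|_e.\tag{2.4}$$

*In particular, if $A$ is $\sigma$-coercive and $t\le1/6$, then $F'(x)$ is $\sigma/2$-coercive.*

*Proof.* Put $q(u,v,w)=\langle F''(\bar x)(u,v),w\rangle$. For $\|h\|<\rho$, (2.2) gives

$$\|F'(\bar x+h)-A-F''(\bar x)h\|\le\sigma\|h\|/\rho.\tag{2.5}$$

Monotonicity at $\bar x\pm h$ therefore yields

$$0\le\langle Au,u\rangle\pm q(h,u,u)+\sigma\|u\|^2 .$$

By homogeneity in $h$,

$$|q(h,u,u)|\le\frac\sigma\rho\|h\|\,\|u\|_e^2\qquad\text{for all }h,u\in H.\tag{2.6}$$

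Taking $h=x-\bar x$ in (2.5) and (2.6) gives (2.3), and hence the last assertion.

Let $p(h;v,w)=\frac12\big(q(h,v,w)+q(h,w,v)\big)$. This form is symmetric in $v,w$, so polarization of (2.6) gives

$$|p(h;v,w)|\le\frac\sigma\rho\|h\|\,\|v\|_e\|w\|_e .$$

Since $q$ is symmetric in its first two arguments,

$$q(u,v,w)=p(u;v,w)+p(v;u,w)-p(w;u,v).$$

This is the classical identity behind Korn's inequality [3]. It follows that $\|F''(\bar x)(u,v)\|_*\le(3\sigma/\rho)\|u\|_e\|v\|_e$. Together with (2.2), this proves (2.4). □

Write $E(x,y)=F(y)-F(x)-F'(x)(y-x)$. For $x,y\in\mathbf B(\bar x,\rho)$, Taylor's formula with (2.2) and (2.4) gives

$$\|E(x,y)\|\le\frac{\kappa\sigma}{2\rho}\|y-x\|^2,\qquad \|E(x,y)\|_*\le\frac{2\sigma}{\rho}\|y-x\|_e^2.\tag{2.7}$$

The next lemma shows that regularity survives the change of norm, even when $A$ is not coercive.

**Lemma 2.4.** *Let $\|x-\bar x\|_e\le\rho/20$. Then $(F'(x)+T)^{-1}$ is single-valued and defined on all of $H$. It is Lipschitz with constant $5/\sigma$ from $(H,\|\cdot\|_*)$ to $(H,\|\cdot\|_e)$.*

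*Proof.* We first show that $(A+T)^{-1}$ has Lipschitz constant $5/(2\sigma)$ in these norms. Take two points of the graph of $A+T$. After translating the graph of $T$, we may assume that they are $(0,0)$ and $(u,b)$.

Since $A+\sigma I$ is coercive, there is $z$ with $\sigma(u-z)\in Az+T(z)$. Put $d=u-z$. Applying (2.1) to $(u,b)$ and $(z,\sigma d)$ gives $\sigma\|d\|_e^2\le\langle b,d\rangle$, so $\|d\|_e\le\|b\|_*/\sigma$. Applying regularity and (2.1) to $(z,\sigma d)$ and $(0,0)$ gives

$$\|z\|\le\|d\|,\qquad\langle Az,z\rangle\le\sigma\|d\|^2 .$$

Thus $\|z\|_e\le\sqrt2\|d\|$, and

$$\|u\|_e\le\frac{1+\sqrt2}{\sigma}\|b\|_*\le\frac5{2\sigma}\|b\|_* .$$

By (2.4), $\|(F'(x)-A)u\|_*\le(\sigma/5)\|u\|_e$. The inclusion $b\in F'(x)u+T(u)$ is equivalent to

$$u=(A+T)^{-1}\big(b-(F'(x)-A)u\big).$$

The right side is a contraction in $u$ with factor $1/2$ for $\|\cdot\|_e$. Hence there is exactly one solution, and it depends on $b$ with Lipschitz constant $5/\sigma$. □

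## 3. Convergence ball

We call the sequence (1.2) *well defined* if each $x_k$ lies in $\Omega$ and determines exactly one $x_{k+1}$. With $b(x)=F'(x)x-F(x)$, the iteration reads

$$b(x_k)\in F'(x_k)x_{k+1}+T(x_{k+1}).$$

We shall compare this inclusion with the following consequence of the definition of $E$:

$$v\in F(y)+T(y)\quad\Longrightarrow\quad b(x)+v-E(x,y)\in F'(x)y+T(y).\tag{3.1}$$

**Theorem 3.1.** *Let $x^*$ be a solution of (1.1) at which $F$ satisfies the $(\sigma,\rho)$-condition. Put*

$$\bar r=\frac{\rho}{6\sqrt{1+\rho\|F''(x^*)\|/\sigma}},\tag{3.2}$$

*and let $x_0\in\mathbf B(x^*,\bar r)$. Suppose that at least one of the following holds:*

(a) *$F'(x^*)$ is $\sigma$-coercive;*

(b) *$F'(x_0)$ is $\sigma/2$-regular.*

*Then the sequence (1.2) is well defined and, with $\lambda=\|x_0-x^*\|/\bar r<1$,*

$$\|x_k-x^*\|\le\frac{\rho}{10}\Big(\frac{\lambda^2}{2}\Big)^{2^{k-1}}\qquad\text{for each }k\ge1.\tag{3.3}$$

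*Proof.* We use Section 2 with $\bar x=x^*$. Since $\|x_0-x^*\|<\rho/6$, Lemma 2.3 shows that (a) implies (b). So $x_1$ is well defined. Put $u=x_1-x^*$ and $\eta=\|E(x_0,x^*)\|/\sigma$. The first estimate in (2.7) gives

$$\eta\le\frac{\kappa\lambda^2\bar r^2}{2\rho}=\frac{\lambda^2\rho}{72}.$$

Apply (3.1) with $x=x_0$, $y=x^*$ and $v=0$. By (b) and (2.1),

$$\|u\|\le2\eta,\qquad\langle F'(x_0)u,u\rangle\le\sigma\eta\|u\|\le2\sigma\eta^2 .$$

Now (2.3) gives $\frac56\langle Au,u\rangle\le2\sigma\eta^2+\frac43\sigma\eta^2$, that is, $\langle Au,u\rangle\le4\sigma\eta^2$. Therefore

$$\|x_1-x^*\|_e\le\sqrt8\,\eta\le\frac{\lambda^2\rho}{20}.$$

Put $\theta_k=10\|x_k-x^*\|_e/\rho$, so that $\theta_1\le\lambda^2/2$. Suppose that $x_k$ is defined and $\theta_k\le1/2$. By Lemma 2.4, $x_{k+1}$ exists and is unique. The same lemma, (3.1) and the second estimate in (2.7) give

$$\|x_{k+1}-x^*\|_e\le\frac5\sigma\|E(x_k,x^*)\|_*\le\frac{10}{\rho}\|x_k-x^*\|_e^2 .$$

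Thus $\theta_{k+1}\le\theta_k^2$, and (3.3) follows by induction. □

**Remark 3.2.** When $\kappa$ is large, $\bar r$ is comparable to the geometric mean of $\rho$ and the classical scale $\sigma/\|F''(x^*)\|$. It exceeds the latter by a factor of order $\sqrt\kappa$.

The next theorem is centered at the initial point and does not assume that a solution exists.

**Theorem 3.3.** *Let $F$ satisfy the $(\sigma,\rho)$-condition at $x_0$, and put $\kappa=1+\rho\|F''(x_0)\|/\sigma$.*

(i) *Suppose that some $v\in F(x_0)+T(x_0)$ satisfies $\|v\|\le\sigma\rho/45$. Then the sequence (1.2) is well defined and converges to a solution $x^*$ of (1.1), with*

$$\|x_k-x^*\|\le\frac{3\rho}{20}\,3^{-2^k}\qquad\text{for each }k\ge0.$$

(ii) *Suppose that $F'(x_0)$ is $\sigma$-coercive and $\|x_1-x_0\|\le\rho/(14\sqrt\kappa)$. Then the sequence is well defined and converges to a solution $x^*$, with*

$$\|x_{k+1}-x^*\|\le\frac{3\rho}{80}\,3^{-2^k}\qquad\text{for each }k\ge0.$$

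*Proof.* (i) Take $\bar x=x_0$ and $d=x_1-x_0$. By (3.1) with $x=y=x_0$, regularity and (2.1), we have $\|d\|\le\|v\|/\sigma$ and $\langle Ad,d\rangle\le\|v\|^2/\sigma$. Hence $\|d\|_e\le\sqrt2\|v\|/\sigma\le\rho/30$.

Put $\theta_k=10\|x_{k+1}-x_k\|_e/\rho$, so that $\theta_0\le1/3$. Let $k\ge1$ and suppose that $\theta_j\le3^{-2^j}$ for $j<k$. Then $\|x_k-x_0\|_e\le\rho/20$, so Lemma 2.4 applies at $x_k$. By (1.2),

$$E(x_{k-1},x_k)\in F(x_k)+T(x_k).\tag{3.4}$$

Using (3.1) with $x=y=x_k$, and then (2.7), we obtain

$$\|x_{k+1}-x_k\|_e\le\frac5\sigma\|E(x_{k-1},x_k)\|_*\le\frac{10}\rho\|x_k-x_{k-1}\|_e^2 .$$

So $\theta_k\le3^{-2^k}$ for all $k$. The sequence is Cauchy, and the error bound follows from $\sum_{j\ge k}3^{-2^j}\le\frac32\,3^{-2^k}$. Since the graph of $T$ is closed, (3.4) shows that the limit solves (1.1).

(ii) By Lemma 2.3, $F'(x_1)$ is $\sigma/2$-coercive. On $\mathbf B(x_1,\rho/4)\subset\mathbf B(x_0,\rho)$ we have $\|F''(x)-F''(x_1)\|\le2\sigma/\rho$. Thus $F$ satisfies the $(\sigma/2,\rho/4)$-condition at $x_1$. By (2.7),

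$$\|E(x_0,x_1)\|\le\frac{\sigma\rho}{392}<\frac1{45}\cdot\frac\sigma2\cdot\frac\rho4 .$$

In view of (3.4), part (i) applies at $x_1$. □

## 4. Optimality of the convergence ball

In this section $T=0$ and $x^*=0$. The constructions share one mechanism. The map has a Newton cycle in directions where its derivative is small. A quadratic coupling then sends a point much closer to $0$, lying in another direction, onto that cycle.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For each $\alpha\in[0,1]$ and $\mu\in(0,1/36]$ there is a smooth map $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$ such that:*

(i) *on $\mathbf B(0,1)$, $F$ is $\mu$-strongly monotone, and $\|F'\|$, $\|F''\|$ and the $\alpha$-Hölder constant of $F''$ are at most $C$;*

(ii) *Newton's sequence from some $x_0$ with $\|x_0\|\le9\mu^{(2+\alpha)/(2+2\alpha)}$ enters a cycle of period two.*

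*Proof.* Let $G(y)=y+10\arctan y$. Then $G'\ge1$ and $G'(0)=11$. The function $G(y)-2yG'(y)$ is negative for small $y>0$ and positive at $y=3$, so it has a zero $a\in(0,3)$. Newton's map for $G$ interchanges $a$ and $-a$.

Put $\rho=\mu^{1/(1+\alpha)}\in[\mu,1/6]$ and

$$F(s,y)=\big(5s,\ \mu\rho\,G(y/\rho)+s^2(1+y)\big).$$

The derivative bounds in (i) hold because $G',G'',G'''$ are bounded and $\mu=\rho^{1+\alpha}$. For $|y|<1$ and $h=(\xi,\eta)$,

$$\langle F'(s,y)h,h\rangle\ge5\xi^2+2s(1+y)\xi\eta+(\mu+s^2)\eta^2\ge\xi^2+\mu\eta^2 .$$

Newton's map sends $(r,0)$ to $\big(0,r^2/(11\mu+r^2)\big)$, and it interchanges the points $(0,\pm\rho a)$. Choose $r>0$ with

$$r^2=\frac{11\mu\rho a}{1-\rho a}\le66\mu\rho .$$

Then $x_0=(r,0)$ is sent to $(0,\rho a)$. □

For a Lipschitz second derivative, (3.2) is optimal in all its parameters simultaneously, and polynomial maps suffice to show this. We use two facts about $\psi(v)=\|v\|^4/4$: its Hessian is at least $\|v\|^2I$, and its fourth derivative has norm at most $6$.

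**Theorem 4.2.** *Let $\mu,M>0$ and $L\ge0$. Put $\rho=\sqrt{\mu/M}$ and $\bar r=\rho/\big(6\sqrt{1+\rho L/\mu}\big)$. There is a cubic polynomial map $F$, $\mu$-strongly monotone on all of $\mathbb R^3$, with*

$$F(0)=0,\qquad\|F''(0)\|\le L,\qquad\|F'''\|\le M,$$

*whose Newton sequence from some point of $\mathbf B(0,500\bar r)$ enters a cycle of period four.*

*Proof.* After rescaling the variable and the values of $F$, we may assume that $\mu=24/17$ and $M=12$. Then $\rho>1/3$ and $\rho/\mu<1/4$. For $(s,y)\in\mathbb R\times\mathbb R^2$, let

$$\phi(s,y)=\frac14\sum_{i=1}^2(s^2+y_i^2)^2,\qquad B=\frac1{17}\begin{pmatrix}24&334\\-334&24\end{pmatrix}.$$

Given $c\in\mathbb R$ and $b\in\mathbb R^2$, put $\Lambda=\mu+c^2+\|b\|^2$ and

$$F(s,y)=\nabla\phi(s,y)+\big(\Lambda s-cs^2,\ By+s^2b\big).$$

Then $\|F'''\|\le12$ and $\|F''(0)\|=2(c^2+\|b\|^2)^{1/2}$. For $h=(\xi,\eta)$,

$$\langle F'(s,y)h,h\rangle\ge(s^2-2cs+\Lambda)\xi^2+2s\xi\langle b,\eta\rangle+(s^2+\mu)\|\eta\|^2\ge\mu\|h\|^2 .$$

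The plane $s=0$ is invariant under Newton's map, and there the step $y\mapsto y^+$ is given by

$$\big(3\operatorname{diag}(y_1^2,y_2^2)+B\big)y^+=2(y_1^3,y_2^3).$$

This step commutes with the rotation $J(y_1,y_2)=(-y_2,y_1)$. For $p=(4,-1)$ we have $Jp=(1,4)$ and $BJp=(80,-14)$, so $p^+=Jp$. Thus $(0,p)$ has period four.

If $L\le173$, take $b=0$, $c=0$ and $x_0=(0,p)$. Here $\bar r>1/120$, so $\|x_0\|=\sqrt{17}<500\bar r$.

If $L>173$, put $r=\sqrt{173/L}<1$ and $x_0=(r,0)$. Then $\bar r>r/120$. The Newton step from $x_0$ ends at $(0,p)$ exactly when

$$cr^2-4r^3=0,\qquad r^2p+Bp-r^2b=0.$$

So take $c=4r$ and $b=p+Bp/r^2$. Since $Bp=(-14,-80)$, we get $\|b\|\le86/r^2$ and $\|F''(0)\|\le173/r^2=L$. □

The last example has a skew part. We now show that the exponent is the same for gradients.

**Theorem 4.3.** *There are an integer $N$ and a constant $C$ with the following property. For each $\mu\in(0,1]$ there is a $\mu$-strongly convex quartic polynomial $f_\mu$ on $\mathbb R^N$, with minimizer $0$ and coefficients bounded by $C$, such that Newton's sequence for $\nabla f_\mu$ from some point of norm $\mu^{3/4}$ does not converge.*

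We first need an auxiliary polynomial. Index the coordinates of $\mathbb R^n$ by $0,\dots,n-1$ modulo $n$. Let $\mathbf 1=(1,\dots,1)$, $V=\mathbf 1^\perp$ and $v_k=e_k-\mathbf 1/n\in V$. For a $C^2$ function $g$ on $V$, put

$$\mathcal N_k(g)=\nabla g(v_k)+\nabla^2g(v_k)(v_{k+1}-v_k)\in V.$$

Finally, let

$$g_0(y)=\frac12\|y\|^2+\frac14\|y\|^4+\frac14\sum_i\Big(y_i+\frac1n\Big)^4 .$$

**Lemma 4.4.** *For large $n$ there is a quartic polynomial $g$ on $V$ such that $g-g_0$ is convex, $\nabla g(0)=0$, and $\mathcal N_k(g)=0$ for all $k$.*

*Proof.* For $X\in\mathbb R^n$, put $g_X(y)=\frac14\langle X,y+\mathbf 1/n\rangle^4$ and $U_k=3X_{k+1}-2X_k$. If $\Pi$ is the orthogonal projection onto $V$, then

$$\mathcal N_k(g_X)=X_k^2U_k\,\Pi X .$$

The finite sums of the vectors $(\mathcal N_k(g_X))_k$ form a convex cone in $V^n$. We claim that it is all of $V^n$ when $n$ is large.

Otherwise there are $a_i\in V$, not all zero, such that

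$$W(X):=\sum_iX_i^2U_i\langle a_i,X\rangle\ge0\qquad\text{for all }X.$$

The map $X\mapsto U$ is invertible and fixes $\mathbf 1$. Hence $\langle a_i,X\rangle=\sum_jc_{ij}U_j$ for a nonzero matrix $(c_{ij})$ whose rows sum to zero. Some off-diagonal entry is nonzero. After a positive scaling and a cyclic relabeling, we may assume that $|c_{ij}|\le1$ for $i\ne j$, and that $|c_{k0}|=1$ for some $1\le k\le n-1$. Then $|c_{ii}|\le n$.

Let $q=2/3$ and $\varepsilon=\pm n^{-2}$. The error terms below are uniform in $k$ and $(c_{ij})$ as $n\to\infty$.

If $k\le n/2$, take

$$X_0=0,\qquad X_i=q^{i-1}\ \ (1\le i\le k),\qquad X_i=q^{i-k-1}(q^k+\varepsilon)\ \ (k<i<n).$$

All $U_i$ vanish except $U_0=3$, $U_k=3\varepsilon$ and $U_{n-1}=-2X_{n-1}=O(q^{n/2})$. Since $q^{2k}\ge q^n$,

$$W(X)=9\varepsilon q^{2k-2}\big(c_{k0}+O(1/n)\big)+O(nq^{3n/2})=9\varepsilon q^{2k-2}\big(c_{k0}+o(1)\big).$$

If $k>n/2$, take $X_i=q^{i-1}$ for $1\le i<k$, $X_k=\varepsilon$, and all other $X_i=0$. All $U_i$ vanish except $U_0=3$, $U_{k-1}=O(n^{-2})$ and $U_k=-2\varepsilon$. Thus

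$$W(X)=-6\varepsilon^3\big(c_{k0}+O(1/n)\big)+O(q^n)=-6\varepsilon^3\big(c_{k0}+o(1)\big).$$

In both cases one sign of $\varepsilon$ gives $W(X)<0$. This contradiction proves the claim.

We can therefore add finitely many functions $g_X$ to $g_0$ so that all $\mathcal N_k$ vanish. Average the result over the cyclic shifts of the coordinates. This preserves $g_0$ and the equations $\mathcal N_k=0$. The gradient of the average at $0$ is a shift-invariant vector of $V$, so it is zero. □

*Proof of Theorem 4.3.* Fix $n\ge3$ and $g$ as in Lemma 4.4. Let $\ell(y)=y_2+1/n$, so that $\ell(v_0)=\ell(v_1)=0$, $\ell(0)=1/n$ and $\|\nabla\ell\|\le1$. On $\mathbb R^2\times V$ consider

$$\begin{aligned}f(s,t,y)={}&\Big[g(y)+\tfrac14(s^4+t^4)+\tfrac12s^2\|y\|^2+\tfrac12t^2\ell(y)^2\Big]+\tfrac\Lambda2(s^2+t^2)+\theta st\\&+\Big[\tfrac12s^2\langle a,y\rangle+\beta st\,\ell(y)-\tfrac23\tau t^3\Big].\end{aligned}$$

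Then $\nabla f(0)=0$. Put $r=\mu^{1/4}$. We choose the parameters so that $f$ is $1$-strongly convex and has the Newton sequence

$$(r,0,0)\mapsto(0,\tau,v_0)\mapsto(0,0,v_1)\mapsto(0,0,v_2)\mapsto\cdots.\tag{4.1}$$

*The Newton equations.* On the subspace $s=t=0$ we have $\nabla f=(0,0,\nabla g)$. So Lemma 4.4 gives the Newton equations from the third step on.

On the line through $(0,\tau,v_0)$ and $(0,0,v_1)$, both $s$ and $\ell$ vanish, and

$$\nabla f=\big(\theta t,\ t^3+\Lambda t-2\tau t^2,\ \nabla g(y)\big).$$

The linearization at the first point, evaluated at the second, is $(0,-2\tau^3+2\tau^3,\mathcal N_0(g))=0$. This is the equation for the second step.

The $t$-, $y$- and $s$-components of the equation for the first step are

$$\begin{aligned}(\Lambda+n^{-2})\tau&=\beta r/n,\\ \tfrac12r^2a&=\nabla^2g(0)v_0+r^2v_0+\beta r\tau\nabla\ell,\\ (\theta+\beta/n)\tau&=2r^3-r\langle a,v_0\rangle .\end{aligned}$$

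Put $c=2\|\nabla^2g(0)\|+3$, $\beta=8nc/r^2$ and $\Lambda=8\beta^2$. Define $\tau$, $a$ and $\theta$ successively by these three equations. Since $r\le1$ and $\|v_0\|\le1$,

$$\frac r{9n\beta}\le\tau\le\frac r{8n\beta},\qquad\|a\|\le\frac c{r^2}=\frac\beta{8n},\qquad|\theta|\le9n\beta(2+\|a\|)+\beta\le3\beta^2.\tag{4.2}$$

*Strong convexity.* The first bracket in $f$ is the sum of a convex function and

$$\tfrac12\|y\|^2+\tfrac14(s^2+\|y\|^2)^2+\tfrac14(t^2+\ell^2)^2 .$$

Its second derivative in the direction $(\xi,\zeta,\eta)$ is therefore at least $\|\eta\|^2+P$, where

$$P=\|y\|^2\xi^2+\tfrac12s^2\|\eta\|^2+\ell^2\zeta^2+t^2\eta_2^2+\tfrac12s^2\|\eta\|^2+t^2\zeta^2 .$$

The second derivative of the second bracket is

$$Q=\langle a,y\rangle\xi^2+2s\xi\langle a,\eta\rangle+2\beta\ell\xi\zeta+2\beta t\xi\eta_2+2\beta s\zeta\eta_2-4\tau t\zeta^2 .$$

Pair the six terms of $Q$ with those of $P$, in order, and complete squares. This gives

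$$P+Q\ge-\big(\tfrac94\|a\|^2+2\beta^2\big)\xi^2-\big(2\beta^2+4\tau^2\big)\zeta^2 .$$

By (4.2) and $\beta\ge24$, we have $\Lambda\ge1+|\theta|+3\|a\|^2+2\beta^2+4\tau^2$. Hence $\nabla^2f\succeq I$. In particular the Newton equations have unique solutions, and (4.1) is the Newton sequence.

*Rescaling.* By (4.2), the coefficients of $f$ of degrees two, three and four are $O(r^{-4})$, $O(r^{-2})$ and $O(1)$. So $f_\mu(z)=r^8f(z/r^2)$ has bounded coefficients, and it is strongly convex with modulus $r^4=\mu$. Its Newton sequence from $(r^3,0,0)$ is $r^2$ times the sequence (4.1). Since $r^3=\mu^{3/4}$, the theorem holds with $N=n+1$. □

**Remark 4.5.** The requirement (a) or (b) in Theorem 3.1 cannot be omitted. Let $0<\sigma\le1$, let $J$ be the rotation above, and put

$$F(s,y)=\big(s,\ (\sigma-s)Jy+\|y\|^2y\big),\qquad(s,y)\in\mathbb R\times\mathbb R^2 .$$

This map is monotone, since for $h=(\xi,\eta)$,

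$$\langle F'(s,y)h,h\rangle\ge\xi^2-\xi\langle Jy,\eta\rangle+\|y\|^2\|\eta\|^2\ge0 .$$

Also $\|F'(0)^{-1}\|=1/\sigma$, so the $(\sigma,\rho)$-condition holds at $0$ with $\rho$ of order $\sigma^{1/2}$. The radius (3.2) then has order $\sigma^{3/4}$. But for $y\neq0$ the Newton step from $(\sigma,y)$ ends at

$$\Big(0,\ \frac23y-\frac{\sigma Jy}{\|y\|^2}\Big),$$

which is unbounded as $y\to0$. So (3.3) fails for small $\sigma$. Thus, when only the derivative at the solution is used, the quantity $\|\widehat{F'(x^*)}^{-1}\|$ of [17] cannot be replaced by $\|F'(x^*)^{-1}\|$.

## 5. Applications

We now specialize Theorems 3.1 and 3.3. The maximal monotone operator $T$ is again arbitrary.

### 5.1. The Hölder and Lipschitz conditions

**Corollary 5.1.** *Let $x^*$ solve (1.1), and let $F'(x^*)$ be $\mu$-coercive. Let $L,M,R>0$ and $\alpha\in[0,1]$. Suppose that $F$ is monotone on $\mathbf B(x^*,R)$ and that*

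$$\|F''(x^*)\|\le L,\qquad\|F''(x)-F''(x^*)\|\le M\|x-x^*\|^\alpha\quad\text{for each }x\in\mathbf B(x^*,R).$$

*Put $\rho=\min\{R,(\mu/M)^{1/(1+\alpha)}\}$. Then the sequence (1.2) is well defined and satisfies (3.3), with $\sigma=\mu$, whenever*

$$\|x_0-x^*\|\le\frac19\min\Big\{\rho,\sqrt{\frac{\rho\mu}L}\Big\}.$$

*Proof.* The $(\mu,\rho)$-condition holds at $x^*$, and $\kappa\le2\max\{1,\rho L/\mu\}$. Since $6\sqrt2<9$, Theorem 3.1(a) applies. □

For fixed $L,M,R$ and small $\mu$, this radius has the order (1.3). Theorem 4.1 shows that the exponent is optimal for each $\alpha$. When $\alpha=1$ and $\mu$ is small, the radius is

$$\frac{\mu^{3/4}}{9\,L^{1/2}M^{1/4}},$$

which by Theorem 4.2 is optimal up to an absolute factor.

**Corollary 5.2.** *Let $F'(x_0)$ be $\sigma$-regular and let $M>0$. Suppose that on $\mathbf B(x_0,\sqrt{\sigma/M})$ the map $F$ is monotone and $\|F''(x)-F''(x_0)\|\le M\|x-x_0\|$. If some $v\in F(x_0)+T(x_0)$ satisfies*

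$$\|v\|\le\frac{\sigma^{3/2}}{45\sqrt M},$$

*then the sequence (1.2) is well defined and converges R-quadratically to a solution of (1.1).*

*Proof.* Apply Theorem 3.3(i) with $\rho=\sqrt{\sigma/M}$. □

For comparison, Kantorovich's criterion for equations is $\|F(x_0)\|\le\sigma^2/(2K)$, where $K$ is a Lipschitz constant of $F'$. Corollary 5.2 does not involve $K$. It also needs no coercivity, so it covers smooth convex-concave saddle point equations with an invertible Jacobian. Its threshold is optimal up to an absolute factor: in the example of Theorem 4.2, the residual at a point of the cycle is an absolute multiple of $\mu^{3/2}/\sqrt M$.

### 5.2. Analytic cases

Let $F'(\bar x)$ be $\mu$-coercive, and let $\gamma\ge\delta>0$ satisfy

$$\frac{\|F''(\bar x)\|}{2\mu}\le\gamma,\qquad\frac{\|F^{(k)}(\bar x)\|}{k!\,\mu}\le\delta^{k-1}\quad\text{for each }k\ge3.\tag{5.1}$$

Thus $\gamma$ bounds Smale's invariant, formed with the symmetric part of the derivative. The number $\delta$ bounds the same invariant with the second derivative omitted. The convergence radius in [12, 17] is $(5-\sqrt{17})/(4\gamma)$.

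**Corollary 5.3.** *Suppose that $F$ is analytic and monotone on $\mathbf B(\bar x,1/(4\delta))$, that $F'(\bar x)$ is $\mu$-coercive, and that (5.1) holds with $\gamma\ge\delta>0$.*

(i) *If $\bar x$ solves (1.1) and $\|x_0-\bar x\|\sqrt{\gamma\delta}\le1/30$, then the sequence (1.2) is well defined and converges R-quadratically to $\bar x$.*

(ii) *If $x_0=\bar x$ and $\|x_1-x_0\|\sqrt{\gamma\delta}\le1/70$, then the sequence (1.2) is well defined and converges R-quadratically to a solution of (1.1).*

*Proof.* Put $\rho=1/(4\delta)$. For $x\in\mathbf B(\bar x,\rho)$, the Taylor series of $F''$ gives

$$\|F''(x)-F''(\bar x)\|\le\mu\delta\sum_{k\ge3}k(k-1)4^{2-k}=\frac{74}{27}\mu\delta<\frac\mu\rho .$$

So the $(\mu,\rho)$-condition holds at $\bar x$. Moreover $\kappa\le1+\gamma/(2\delta)\le3\gamma/(2\delta)$, and hence

$$\frac\rho{\sqrt\kappa}\ge\frac1{\sqrt{24\gamma\delta}}>\frac1{5\sqrt{\gamma\delta}}.$$

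The assertions follow from Theorems 3.1(a) and 3.3(ii). □

For a family satisfying uniform Cauchy estimates, one can take $\gamma$ of order $\mu^{-1}$ and $\delta$ of order $\mu^{-1/2}$. The radius in Corollary 5.3(i) then has order $\mu^{3/4}$, and Theorems 4.2 and 4.3 show that this order cannot be improved.
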